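# ON THE OSCILLATIONS OF ACTOR-CRITIC ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the average cost can keep oscillating under the actor-critic algorithm of Konda and Tsitsiklis with a TD($\lambda$) critic, $\lambda<1$, in a finite Markov decision process. Suppose that the policy has $n\ge2$ parameters and $p>n$ continuous derivatives. On sample paths that eventually remain in a given ball, the asymptotic oscillation is $O((1-\lambda)^\kappa)$, where
$$\kappa=\min\left\{\frac{p-n+1}{p},\ \frac{p-n}{p-2}\right\},$$
with an extra logarithmic factor when $p=2n-2$. This improves on the exponent $(p-n)/(p-1)$ known for general biased gradient methods. We show by examples that the order $(1-\lambda)^\kappa$ cannot be lowered. The examples work along a sequence of values of $\lambda$, for suitable initial conditions and step-sizes. A further example, with six parameters, shows that the $\liminf$ in the convergence theorem for this algorithm cannot be replaced by a $\limsup$.

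## 1. Introduction.

Simulation-based methods for optimizing a parameterized policy often accept some bias in exchange for a smaller variance. In the actor-critic algorithms of Konda and Tsitsiklis [7], the bias is governed by the parameter $\lambda$ of the temporal difference (TD) critic. It is shown in [7, Lemma 6.1] that the gradient estimate is biased by $O(1-\lambda)$. From this it is deduced [7, Theorem 6.3(b)] that $\liminf_k|\nabla\bar\alpha(\theta_k)|$ is small when $\lambda$ is close to 1, where $\bar\alpha$ is the average cost and $\theta_k\in\mathbb R^n$ is the actor parameter. This leaves open whether the actor can repeatedly climb away from the policies it has found, and by how much. Two kinds of earlier results bear on the question.

(a) There are upper bounds for gradient methods with a bias of size $\epsilon$. For bounded iterates and an objective with $p>n$ derivatives, Tadić and Doucet [10, Theorem 2.1] use Yomdin's quantitative Sard theorem [12] to bound the asymptotic oscillation of the objective by $O(\epsilon^{(p-n)/(p-1)})$. They obtain the same exponent, with $\epsilon=1-\lambda$, for the policy gradient method of Baxter and Bartlett [1]. To our knowledge, this is the best available bound under finite smoothness. Analytic and semialgebraic objectives are treated in [10] and [4].

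(b) There are examples for objectives with few derivatives. Whitney [11] constructed a function that is not constant on an arc of critical points, and Hurley [6] showed that a gradient flow can have chain recurrent points that are not critical. In such a landscape, arbitrarily small errors can produce large cycles, provided that the errors may be chosen freely.

The error of a critic cannot be chosen freely, and our starting point is that this changes the answer. Under the assumptions of [7], the error has the form $(1-\lambda)b(\theta)$, where $b$ is a *Lipschitz* vector field. The rise of the cost along a trajectory is limited by $(1-\lambda)\int b\cdot d\theta$. For a field that is merely bounded, this integral can be as large as the length of the trajectory. For a Lipschitz field, it behaves like an enclosed area.

Area can be accumulated through large turns or through very small ones, and this leads to the two terms in $\kappa$. We prove that no combination of scales does better, except possibly by a logarithmic factor at $p=2n-2$, where the two terms agree. We then attain each term with an instance of the actual algorithm. The exponent $\kappa$ is strictly larger than that of [10] whenever $p>n\ge2$. For example, it is $2/3$ instead of $1/2$ when $(n,p)=(2,3)$.

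The polynomial approximations in our upper bound follow Yomdin, and the accounting of errors over scales is in the spirit of Young integration [14]. The constructions build on Whitney's, and the last one uses the mechanism in (b). That discounted policy gradient directions need not form a gradient field was pointed out by Nota and Thomas [8].

Section 2 describes the algorithm and states the results. Section 3 identifies the vector fields that the actor can follow. Sections 4 and 5 contain the upper bound and the examples, respectively. The Appendix relates the algorithm to its differential equation.

## 2. Markov decision processes and the TD($\lambda$) actor-critic algorithm.

We follow the notation of [7]. A Markov decision process with finitely many states $x$ and actions $u$, and with cost $c(x,u)$, is controlled by randomized stationary policies $\mu_\theta(u|x)$, $\theta\in\mathbb R^n$. Let $P_\theta$ be the transition matrix of the state-action chain, $\eta_\theta$ its stationary distribution, and $\langle\cdot,\cdot\rangle_\theta$ the inner product of $\mathcal L^2(\eta_\theta)$. The average cost is $\bar\alpha(\theta)=\langle c,\underline1\rangle_\theta$. We write $\psi_\theta=\nabla\ln\mu_\theta$. The critic uses a feature vector $\phi_\theta(x,u)$, whose centered version is $\hat\phi_\theta=\phi_\theta-\langle\phi_\theta,\underline1\rangle_\theta\underline1$.

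At time $k$, the next state-action pair $Y_{k+1}$ is drawn from $P_{\theta_k}(Y_k,\cdot)$. For a fixed $\lambda\in(0,1)$, the updates are
$$\begin{aligned}
\alpha_{k+1}&=\alpha_k+\gamma_k(c(Y_{k+1})-\alpha_k),\\
r_{k+1}&=r_k+\gamma_k\big(c(Y_k)-\alpha_k+r_k'\phi_{\theta_k}(Y_{k+1})-r_k'\phi_{\theta_k}(Y_k)\big)Z_k,\\
Z_{k+1}&=\lambda Z_k+\phi_{\theta_k}(Y_{k+1}),\\
\theta_{k+1}&=\theta_k-\beta_k\Gamma(r_k)\,r_k'\phi_{\theta_k}(Y_{k+1})\,\psi_{\theta_k}(Y_{k+1}).
\end{aligned}$$
The following conditions, which are Assumptions 2.1 and 3.1–3.3 of [7], are in force throughout.

**Assumption 2.1.**

(a) *The probabilities $\mu_\theta(u|x)$ are positive and twice differentiable in $\theta$. Both $\psi_\theta$ and its derivative are bounded.*

(b) *Each policy yields an irreducible aperiodic chain. Some state $x^*$ is reached within a fixed number of steps with probability bounded away from zero, uniformly over initial states and sequences of policies.*

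(c) *The features are bounded and have a bounded derivative in $\theta$. Their span contains the components of $\psi_\theta$, and $\langle\hat\phi_\theta,\hat\phi_\theta'\rangle_\theta$ is uniformly positive definite.*

(d) *The positive deterministic sequences $\beta_k,\gamma_k$ are non-increasing, square summable, and not summable. Moreover, $\sum_k(\beta_k/\gamma_k)^d<\infty$ for some $d>0$.*

(e) *The function $(1+|r|)\Gamma(r)$ lies between two positive constants, and $|\Gamma(r)-\Gamma(\hat r)|\le C|r-\hat r|/(1+|r|+|\hat r|)$.*

In (e) we have written $1+|r|$ for the $|r|$ of [7], so that the condition can hold at $r=0$.

A *problem of class $C^p$* consists of a decision process, policies, and features satisfying (a)–(c), with $\mu_\theta$ being $p$ times continuously differentiable. The function $\bar\alpha$ then has the same smoothness. Throughout, $p$ is an integer, and $C$ denotes positive constants that may change from line to line. For $p>n\ge2$, let
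$$\kappa_1=\frac{p-n+1}{p},\qquad \kappa_2=\frac{p-n}{p-2},\qquad \kappa=\min\{\kappa_1,\kappa_2\}.$$
Thus $\kappa=\kappa_1$ exactly when $p\ge2n-2$. Let $\omega(\epsilon)=\epsilon^\kappa$ if $p\ne2n-2$, and $\omega(\epsilon)=\epsilon^\kappa\ln(1/\epsilon)$ if $p=2n-2$.

**Theorem 2.2.** (Upper bound) *Consider a problem of class $C^p$ with $p>n\ge2$, and let $R>0$. There exist $C$ and $\lambda_0<1$ such that, for every $\lambda\in(\lambda_0,1)$,*
$$\limsup_k\bar\alpha(\theta_k)-\liminf_k\bar\alpha(\theta_k)\le C\,\omega(1-\lambda)$$
*with probability 1 (w.p.1) on the event $\{\limsup_k|\theta_k|\le R\}$.*

We say that the algorithm *can cycle on* a closed curve $\mathcal C$ if the following holds for every $\delta>0$ and every choice of $\beta_k,\gamma_k,\Gamma$ satisfying (d) and (e). There exist an integer $k_0$ and an initial condition such that, with step-sizes $\beta_{k+k_0},\gamma_{k+k_0}$, the sequence $\theta_k$ is bounded and has limit set $\mathcal C$ with probability at least $1-\delta$. The shifted step-sizes still satisfy (d).

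**Theorem 2.3.** (Lower bound) *Let $p>n\ge2$, and let $g$ be any positive function with $g(\epsilon)=o(\epsilon^\kappa)$ as $\epsilon\to0$. There exist a problem of class $C^p$ and a sequence $\lambda_i\to1$ such that the TD($\lambda_i$) algorithm can cycle on a curve in the unit ball along which $\bar\alpha$ varies by at least $g(1-\lambda_i)$. If $p\ge2n-2$, one can take $\phi_\theta=\psi_\theta$.*

**Theorem 2.4.** (Failure of the $\limsup$ statement) *Let $p\ge2$ and $n=p+4$. There exist a problem of class $C^p$ with $\phi_\theta=\psi_\theta$, a ball, and a constant $a>0$ with the following property. For every $\lambda\in(0,1)$, the algorithm can cycle on a curve in that ball along which $\bar\alpha$ varies by at least $a$ and $\max|\nabla\bar\alpha|\ge a$.*

By Theorem 2.2, an example of the last kind is impossible for $2\le n<p$. We leave open whether the logarithm at $p=2n-2$ is needed, and whether Theorem 2.3 holds with $\phi_\theta=\psi_\theta$ when $p<2n-2$.

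## 3. The mean direction of the actor.

Let $\epsilon=1-\lambda$. By [7, Section 5.2], the equation
$$\sum_{k=0}^\infty\lambda^k\big\langle\phi_\theta,\ P_\theta^k\big(c-\bar\alpha(\theta)\underline1+P_\theta\phi_\theta'r-\phi_\theta'r\big)\big\rangle_\theta=0\tag{3.1}$$
has a unique solution $\bar r(\theta)$, which is the value tracked by the critic. Define
$$v(\theta)=-\langle\psi_\theta,\phi_\theta'\bar r(\theta)\rangle_\theta .$$
Lemma A.1 shows that the actor follows the equation $\dot\theta=\Gamma(\bar r(\theta))v(\theta)$. We first strengthen [7, Lemma 6.1] to a Lipschitz estimate.

**Lemma 3.1.** *For $\lambda$ sufficiently close to 1, we have $v=\epsilon b-\nabla\bar\alpha$, where $b$ and $\bar r$ are bounded and Lipschitz in $\theta$, with constants independent of $\lambda$.*

*Proof.* Call a function *regular* if it is bounded and Lipschitz in $\theta$, uniformly for $\lambda$ near 1. Sums and products of regular functions are regular, and so are bounded inverses.

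Let $D=P_\theta-\underline1\eta_\theta'$. Expected hitting times of $x^*$ are uniformly bounded. The regenerative solution of the Poisson equation therefore shows that $(I-D)^{-1}$ is bounded. The matrix $P_\theta$ is regular, and the identity
$$\eta_\theta'-\eta_{\bar\theta}'=\eta_{\bar\theta}'(P_\theta-P_{\bar\theta})(I-D)^{-1}$$
shows that $\eta_\theta$ is regular. Hence so are $Q=(I-D)^{-1}(c-\bar\alpha\underline1)$ and $(I-\lambda D)^{-1}$.

The matrices $P_\theta$ and $D$ agree on functions of mean zero, and $(I-\lambda D)^{-1}(I-D)=I-\epsilon D(I-\lambda D)^{-1}$. Thus (3.1) reads
$$\big\langle\hat\phi_\theta,\ \big(I-\epsilon D(I-\lambda D)^{-1}\big)(Q-\hat\phi_\theta'r)\big\rangle_\theta=0 .$$
By Assumption 2.1(c), its solution differs from $r^0=\langle\hat\phi_\theta,\hat\phi_\theta'\rangle_\theta^{-1}\langle\hat\phi_\theta,Q\rangle_\theta$ by $\epsilon$ times a regular function. The components of $\psi_\theta$ have mean zero and lie in the span of those of $\hat\phi_\theta$. Therefore $\langle\psi_\theta,\phi_\theta'r^0\rangle_\theta=\langle\psi_\theta,Q\rangle_\theta$, which equals $\nabla\bar\alpha(\theta)$ by [7, Theorem 2.2]. □

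The next lemma is a converse: the cost and the bias can be prescribed independently. The $C^p$ norm of a function is the supremum of its derivatives of orders $0,\dots,p$, which are required to be continuous.

**Lemma 3.2.** *Let $p\ge2$. Let $f:\mathbb R^n\to[-\frac12,\frac12]$ have finite $C^p$ norm, and let $b:\mathbb R^n\to\mathbb R^n$ have finite $C^1$ norm, with $|b|\le\frac14$. There exist a problem of class $C^p$ and a constant $K\ge1/(12n+2)$ such that, for every $\lambda\in(0,1)$, the function $\bar r$ is bounded and Lipschitz, and*
$$\bar\alpha=Kf,\qquad v=K(\epsilon b-\nabla f).$$
*If $b$ has finite $C^p$ norm, one can take $\phi_\theta=\psi_\theta$.*

*Proof.* Let $\mathbb J=\{1,\dots,n\}\times\{0,1,2,3\}$. Put $m_0=f$ and, for $j=(l,i)\in\mathbb J$,
$$m_j=\tfrac12\sin(\theta^l+i\pi/2),\qquad a_j=\tfrac12-b^l(\theta)\cos(\theta^l+i\pi/2),$$
where superscripts denote components. Then $a_j\in[\frac14,\frac34]$, and summation over $\mathbb J$ gives
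$$\sum a_j=2n,\qquad\sum a_jm_j=0,\qquad\sum a_j\nabla m_j=-b,\qquad\sum m_j\nabla a_j=b.\tag{3.2}$$
The last identity follows from the preceding two. Note also that a random sign $u$ with mean $m(\theta)$ has score $(u-m)\nabla m/(1-m^2)$.

*The case where $b$ has finite $C^p$ norm.* The states are $x^*$, $0$, and the elements of $\mathbb J$. An action is a pair $(j,u)\in\mathbb J\times\{\pm1\}$. The policy draws its components independently, and uniformly unless stated otherwise.

At $x^*$, the cost is zero and the policy selects $j$ with probability $a_j/(2n)$. The next state is $x^*$, $0$, or $j$, each with probability $1/3$. At a state $j\in\mathbb J\cup\{0\}$, the sign $u$ has mean $m_j$ and the next state is $x^*$. The cost there is $u$ if $j\in\mathbb J$, and $u/(2n)$ if $j=0$.

The stationary probabilities of $x^*$, $0$, and $j\in\mathbb J$ are $3/5$, $1/5$, and $Ka_j$, where $K=1/(10n)$. Hence $\bar\alpha=Kf$. Take $\phi_\theta=\psi_\theta$. Since $\sum_{\mathbb J}\nabla m_j\nabla m_j'=I/2$, the matrix $\langle\psi_\theta,\psi_\theta'\rangle_\theta$ is uniformly positive definite, and Assumption 2.1(a)–(c) holds.

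Because $P_\theta\psi_\theta=0$, equation (3.1) gives
$$-v=\langle\psi_\theta,\psi_\theta'\rangle_\theta\,\bar r=\sum_k\lambda^k\langle\psi_\theta,P_\theta^kc\rangle_\theta .$$
The action at $x^*$ affects only the cost one step later. The other actions affect only the immediate cost. By (3.2),
$$-v=K\Big(\nabla f+\sum a_j\nabla m_j+\lambda\sum m_j\nabla a_j\Big)=K(\nabla f-\epsilon b).$$

*The general case.* We now put the functions $a_j$ into the features. The actions are $\pm1$. The states are $x^*$, $0$, the elements of $\mathbb J$, and the triples $(j,s,\xi)\in\mathbb J\times\{\pm1\}^2$.

From $x^*$, at zero cost, the chain moves to a uniformly chosen $j\in\mathbb J\cup\{0\}$. There the action $u$ has mean $m_j$ and costs $u$. From $0$ the chain returns to $x^*$. From $j\in\mathbb J$ it moves to $(j,u,\xi)$, where $\xi$ is an independent uniform sign. The state $(j,s,\xi)$ costs $-s$ and leads to $x^*$. At $x^*$ and at the triples, the policy is uniform. Each $j\in\mathbb J\cup\{0\}$ has stationary probability $K=1/(12n+2)$, and $\bar\alpha=Kf$.

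For each $j\in\mathbb J\cup\{0\}$, use the feature that equals $u-m_j$ at state $j$ and vanishes elsewhere, and call its coefficient $r_j$. For each $j\in\mathbb J$, also use the feature
$$\varphi_j=\sqrt{1-a_j}\,(s-m_j)+\sqrt{a_j(1-m_j^2)}\;\xi$$
on the states $(j,s,\xi)$, with coefficient $\rho_j$. These features are centered and orthogonal, their norms are bounded below, and their span contains the components of $\psi_\theta$. Thus Assumption 2.1(a)–(c) holds.

In (3.1), the temporal differences from the next visit to $x^*$ onward are independent of $(u,\xi)$ and contribute nothing. We obtain $r_0=1$ and, conditionally on a passage through $j\in\mathbb J$,
$$\mathbf E\big[\varphi_j(u+\rho_j\varphi_j)\big]=0,\qquad
\mathbf E\big[(u-m_j)\big(\epsilon(u+\rho_j\varphi_j)-r_j(u-m_j)\big)\big]=0 .$$
Here $\mathbf E[\varphi_j^2]=1-m_j^2$ and $\mathbf E[\varphi_ju]=\sqrt{1-a_j}\,(1-m_j^2)$. Hence $\rho_j=-\sqrt{1-a_j}$ and $r_j=\epsilon a_j$. It follows that $-v=K(\nabla f+\epsilon\sum a_j\nabla m_j)=K(\nabla f-\epsilon b)$.

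In both cases, the formulas for $\bar r$ show that it is bounded and Lipschitz. □

## 4. The upper bound.

In this section and the next, $x$ and $y$ denote points of a Euclidean space. Fix $f\in C^p(\mathbb R^n)$ with $p>n\ge2$, and a closed ball $\mathbb D$ of radius $R$. Let $b$ be a vector field with $|b|\le1$ and Lipschitz constant at most 1, and let $v=\epsilon b-\nabla f$. Constants may depend on $f,\mathbb D,n,p$, but not on $b$ or $\epsilon$.

A polygonal path $\sigma$ in $\mathbb D$ is *$\tau$-admissible* if
$$v(\sigma)\cdot\dot\sigma\ge\tfrac12|v(\sigma)|\,|\dot\sigma|$$
at almost every time at which $|v(\sigma)|>\tau$. Theorem 2.2 will follow from a deterministic statement.

**Theorem 4.1.** *For every sufficiently small $\epsilon$ there is a $\tau>0$ such that every $\tau$-admissible path from $x$ to $y$ satisfies $f(y)-f(x)\le C\omega(\epsilon)$.*

### 4.1. Preliminaries.

We use the following fact from semialgebraic geometry [13, Chapter 4]. Let $S$ be the subset of a closed cube of side $w$ defined by a non-strict polynomial inequality. Then $S$ has at most $C$ connected components, and two points of the same component can be joined within it by a curve of length at most $Cw$. The constant depends only on the dimension and the degree.

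Suppose that $w\le1$ and $\epsilon\le w^{p-2}$. Consider a closed cube of the grid $w\mathbb Z^n$ that meets $\mathbb D$. Replace $b$ by its value at the center, and $\nabla f$ by its Taylor polynomial of degree $p-2$. This gives a polynomial map $T$ with $|v-T|\le Aw^{p-1}$ on the cube, for a constant $A$. We call the components of $\{|T|\le(A+1)w^{p-1}\}$, taken in each such cube, the *cells of size $w$*. They are compact and have the following properties.

(i) There are at most $Cw^{-n}$ cells. Two points of a cell are joined within it by a curve of length at most $Cw$.

(ii) On a cell, $|v|\le(2A+1)w^{p-1}$. At a point of $\mathbb D$ that lies in no cell, $|v|>w^{p-1}$.

(iii) Fix an integer $B\ge2$ with $B^{p-1}\ge2A+1$. Then every cell of size $w/B$, when these are defined, lies in a cell of size $w$.

To see (iii), note that the smaller cell is a connected subset of a cube of side $w$, and that $|v|\le w^{p-1}$ on it.

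Let $\Lambda=B^{p/2}$, and define two sequences of lengths by
$$s_j=2R\Lambda^{-j},\qquad w_j^p=\epsilon s_j^2 .\tag{4.1}$$
Then $w_{j+1}=w_j/B$, and $w_j/s_j$ increases geometrically because $p>2$. For small $\epsilon$, let $J\ge0$ be the last index with $w_J/s_J\le1/(8\Lambda)$. For $0\le j\le J$, we have
$$\epsilon\le w_j^{p-2},\qquad \epsilon s_j\le\frac{w_j^{p-1}}{8\Lambda}.\tag{4.2}$$
Moreover, $w_J^{p-2}\le C\epsilon$. We refer to the cells of size $w_j$ as cells of *level $j$*, and take $\tau=w_J^{p-1}$.

For a path $\sigma$ defined on $[t_0,t_1]$, let $N_j(\sigma)$ be the number of cells of level $j$ that it meets during $(t_0,t_1]$. The *radius* of $\sigma$ is its greatest distance from its initial point. If $\sigma$ runs from $x$ to $y$, define
$$e(\sigma)=e(x,y)=f(y)-f(x)-\epsilon b(x)\cdot(y-x)=\int\big(\epsilon(b(\theta)-b(x))-v(\theta)\big)\cdot d\theta .\tag{4.3}$$
The integral may be taken along any rectifiable curve from $x$ to $y$.

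### 4.2. A single scale.

**Lemma 4.2.** *There is a constant $C_1$ such that, for $0\le j\le J$, every admissible path $\sigma$ from $x$ to $y$ of radius at most $s_j$ satisfies*
$$e(\sigma)\le C_1w_j^pN_j(\sigma)-\tfrac14w_j^{p-1}|y-x| .$$

*Proof.* We erase loops, using the cells of level $j$. Given the current time $t$, initially $t_0$, consider the cells that $\sigma$ meets after time $t$. If there are none, follow $\sigma$ to its end. Otherwise, follow $\sigma$ until the first time $t'\ge t$ at which it lies in one of them. Let $t''$ be its last time in that cell. Replace the portion between $t'$ and $t''$ by a curve as in (i), and continue from $t''$.

No cell is used twice. The result consists of at most $N_j(\sigma)$ shortcuts, together with arcs of $\sigma$ whose interiors meet no cell.

On these arcs $|v|>w_j^{p-1}\ge\tau$. The integrand in (4.3), per unit length, is therefore at most $\epsilon s_j-\frac12w_j^{p-1}\le-\frac14w_j^{p-1}$. Their total length is at least $|y-x|-Cw_jN_j(\sigma)$. Each shortcut stays within distance $Cs_j$ of $x$, so by (i), (ii), and (4.2) it contributes at most $Cw_j^p$. Adding the contributions proves the lemma. □

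### 4.3. Combining the scales.

Lemma 4.2 shows that a path which travels a distance $s_j$ must either have a substantially negative value of $e$, or meet at least $s_j/(Cw_j)$ cells. In the second case, an error of order $\epsilon s_j^2$ can be shared among those cells. The next argument arranges that no cell is charged twice.

**Lemma 4.3.** *There is a constant $C_2$ such that, for $0\le j\le J$, every admissible path $\sigma$ of radius at most $s_j$ satisfies $e(\sigma)\le\epsilon s_j^2+M_j(\sigma)$, where*
$$M_j(\sigma)=C_1w_J^pN_J(\sigma)+C_2\sum_{i=j+1}^J\epsilon s_iw_iN_i(\sigma).$$

*Proof.* The case $j=J$ follows from Lemma 4.2. Assume the claim for some $j\ge1$, and write $s=s_j$, $w=w_j$. Let $\sigma$ run from $x$ to $y$ and have radius at most $s_{j-1}=\Lambda s$. For any points $x=x_0,\dots,x_m=y$ on $\sigma$, the Lipschitz property of $b$ gives
$$e(x,y)\le\sum_{l=0}^{m-1}\Big(e(x_l,x_{l+1})+\Lambda\epsilon s\,|x_{l+1}-x_l|\Big).\tag{4.4}$$

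We choose these points successively. From the current point, follow $\sigma$ until it is first at distance $s$ from that point, and call this portion $I$. If that never happens, the remainder of $\sigma$ is the *final portion*. Otherwise there are two cases.

*Sparse case: $N_j(I)\le s/(8C_1w)$.* We step to the end of $I$. By Lemma 4.2 and (4.2),
$$e(I)\le-sw^{p-1}/8\le-\Lambda\epsilon s^2 .$$
The contribution of this step to (4.4) is nonpositive.

*Dense case: $N_j(I)>s/(8C_1w)$.* Let $U$ be the union of the cells counted by $N_j(I)$. If $\sigma$ does not meet $U$ after the end of $I$, we step to the end of $I$. Otherwise, consider the last time at which $\sigma$ is in $U$. Its position at that time shares a cell with some point of $I$. We step first to that point of $I$, and then jump to the last position in $U$. In either event, $\sigma$ avoids $U$ at all later times.

The first step spans an initial part of $I$. By the induction hypothesis, it contributes at most $(1+\Lambda)\epsilon s^2+M_j(I)$. By (i), (ii), and (4.3), the jump contributes at most $C(w^p+\epsilon sw)\le C\epsilon s^2$. The total is at most $C_3\epsilon s^2+M_j(I)$, where $C_3$ does not depend on $C_2$ or $j$. Set $C_2=8C_1C_3$. Since $I$ is dense, the total is at most
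$$C_2\epsilon swN_j(I)+M_j(I)=M_{j-1}(I).$$

The procedure terminates because $\sigma$ has finite length. The final portion $I$ contributes at most
$$(1+\Lambda)\epsilon s^2+M_j(I)\le\epsilon s_{j-1}^2+M_{j-1}(I),$$
since $1+\Lambda\le\Lambda^2$.

By (iii), every cell of level $i\ge j$ that is counted for a dense portion lies in the corresponding set $U$. It is therefore counted for no later portion. Consequently, the quantities $M_{j-1}(I)$ for the dense portions and the final portion sum to at most $M_{j-1}(\sigma)$. This completes the induction. □

*Proof of Theorem 4.1.* Apply Lemma 4.3 with $j=0$, and use $N_i\le Cw_i^{-n}$. By (4.1),
$$f(y)-f(x)\le C\epsilon+Cw_J^{p-n}+C\epsilon^{1/2}\sum_{i=1}^Jw_i^{\,p/2+1-n}.$$
Here $w_0$ is of order $\epsilon^{1/p}$ and $w_J$ is of order $\epsilon^{1/(p-2)}$, so the second term is $O(\epsilon^{\kappa_2})$. The last term is a geometric sum. It is $O(\epsilon^{\kappa_1})$ if $p>2n-2$, and $O(\epsilon^{\kappa_2})$ if $p<2n-2$. If $p=2n-2$, then $\kappa=1/2$ and the sum has $O(\ln(1/\epsilon))$ terms, each equal to 1. □

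*Proof of Theorem 2.2.* By Lemma 3.1, Theorem 4.1 applies to $f=\bar\alpha$ on the ball of radius $R+1$, with $\epsilon=C(1-\lambda)$. Let $\tau$ be the resulting threshold.

Fix a small $\Delta>0$, and choose times $k_i$ such that the sum of the $\beta_k$ over $k_i\le k<k_{i+1}$ tends to $\Delta$. Write $x=\theta_{k_i}$. Lemma A.1(a) and the Lipschitz continuity of the vector field give
$$\theta_{k_{i+1}}-x=\Delta\,\Gamma(\bar r(x))\,v(x)+O(\Delta^2|v(x)|)+o(1),$$
where $o(1)$ refers to $i\to\infty$. On the segment from $x$ to $\theta_{k_{i+1}}$, we have $v=v(x)+O(\Delta|v(x)|)+o(1)$. Also, $\Gamma(\bar r(x))$ is bounded away from zero.

Take $\Delta$ small and then $i$ large. If $|v(x)|\ge\tau/2$, the segment makes an angle of less than $\pi/3$ with $v$ at each of its points. If $|v(x)|<\tau/2$, then $|v|\le\tau$ on the segment. On the event in the theorem, the polygon through the points $\theta_{k_i}$ is thus eventually admissible. Hence
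$$\bar\alpha(\theta_{k_{i'}})-\bar\alpha(\theta_{k_i})\le C\omega(1-\lambda)$$
for all large $i<i'$. Between consecutive times $k_i$, the cost changes by $O(\Delta)$. The result follows by letting $\Delta\to0$. □

## 5. The lower bounds.

We look for connected open sets on which the bias cancels the gradient exactly, while the cost varies as much as possible. An arbitrarily small additional bias then suffices to drive the actor around a cycle in such a set.

### 5.1. Preliminaries.

The first lemma gives a long curve whose distant parts are well separated.

**Lemma 5.1.** *Let $1\le d<p$, $w=2^{-m}$, and $N=w^{-d}$. There is a curve $\zeta:[1,N]\to[0,C]^d$, affine on each $[i,i+1]$, whose edges are parallel to the axes and have length at least $w$, such that*
$$|\zeta(t)-\zeta(t')|\ge w|t-t'|^{1/p}/C\qquad\text{whenever }|t-t'|\ge\tfrac12 .\tag{5.1}$$
*Consecutive edges are perpendicular or point in the same direction. The constant $C$ is independent of $m$.*

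*Proof.* Let $h_1,\dots,h_N$ be the Hilbert ordering of $\{0,\dots,2^m-1\}^d$ (see [5]). Consecutive points are lattice neighbors, and the points of each dyadic cube are listed consecutively.

Define $X(0)=0$ and $X(l)-X(l-1)=w2^{\nu d/p}$, where $2^\nu$ is the largest power of 2 dividing $l$. Since $d<p$,
$$X(2^m-1)=w\sum_{\nu<m}2^{m-\nu-1}2^{\nu d/p}\le C .$$
Obtain $\zeta(i)$ by applying $X$ to each coordinate of $h_i$, and interpolate linearly. Only (5.1) remains to be checked.

Let $t\in[i,i+1]$ and $t'\in[i',i'+1]$, with $i\le i'$. If $i'-i\le1$, the distance is at least $w|t-t'|/\sqrt2$, which suffices. Otherwise, let $\nu\ge0$ be the largest integer with $2^{\nu d}\le i'-i-1$. The dyadic cubes of side $2^\nu$ containing $h_i$ and $h_{i+1}$ form a box, and so do those containing $h_{i'}$ and $h_{i'+1}$. The two boxes are disjoint, because a cube contains only $2^{\nu d}$ consecutive points. In some coordinate they are therefore separated by a step from $l-1$ to $l$, with $2^\nu$ dividing $l$. The two edges are at distance at least $w2^{\nu d/p}\ge w(i'-i+1)^{1/p}/C$. □

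The second lemma is a form of Whitney's extension theorem.

**Lemma 5.2.** *Let $E\subset\mathbb R^n$ be compact. For each $x\in E$, let $F_x$ be a smooth function on the unit ball around $x$, with $C^p$ norm at most $A$. Suppose that, for $|x-y|\le1$, the difference $F_x-F_y$ is a constant of magnitude at most $A|x-y|^p$, which vanishes when $|x-y|$ is below some positive threshold. Then there is a smooth $f$, supported within distance 1 of $E$, which equals $F_x$ near each $x\in E$ and has $C^p$ norm at most $CA$. Here $C$ depends only on $n$ and $p$.*

*Proof.* Take a Whitney partition of unity $\{\chi_i\}$ on the complement of $E$ [9, Chapter VI]. Its supports have bounded overlap and diameters comparable to their distances from $E$. At distance $\delta$ from $E$, its derivatives of order $l$ are $O(\delta^{-l})$. Let $x_i\in E$ be nearest to the support of $\chi_i$. Within a small fixed distance of $E$, put $f=\sum_i\chi_iF_{x_i}$, and put $f(x)=F_x(x)$ on $E$.

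Near a point at distance $\delta$ from $E$, with nearest point $x$, the function $f-F_x$ is a combination of boundedly many $\chi_i$ with constant coefficients $O(A\delta^p)$. This bounds the $C^p$ norm. The threshold condition gives $f=F_x$ near each $x\in E$. Finally, multiply by a cutoff function with bounded derivatives. □

### 5.2. Two ways of climbing.

**Lemma 5.3.** *Let $p>n\ge2$ and $l\in\{1,2\}$. For arbitrarily small $\epsilon$, there exist a smooth function $f$, a smooth vector field $b$, and a connected open set $\Omega$ such that*
$$\nabla f=\epsilon b\ \text{ on }\Omega,\qquad f(y)-f(x)\ge\epsilon^{\kappa_l}/C\ \text{ for some }x,y\in\Omega .$$
*The set $\Omega$ and the supports of $f$ and $b$ lie in a fixed ball. The $C^p$ norm of $f$ and the $C^1$ norm of $b$ are bounded independently of $\epsilon$. For $l=1$, so is the $C^p$ norm of $b$.*

*Proof.* *Large turns ($l=1$).* Apply Lemma 5.1 with $d=n-1$, and let $\epsilon=w^p$. Translate $\zeta$ so that its first coordinate is at least 10. Let $E$ be the coil traced by
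$$x(t)=\big(\zeta^1(t)\cos2\pi t,\ \zeta^1(t)\sin2\pi t,\ \zeta^2(t),\dots,\zeta^{n-1}(t)\big),\qquad1\le t\le N .$$
By (5.1), it has no self-intersections. Let $\vartheta$ be the polar angle in the first two coordinates, divided by $2\pi$. Define $F_{x(t)}$ as $\epsilon$ times the branch of $\vartheta$ that takes the value $t$ at $x(t)$. These functions have bounded $C^p$ norms, because $\epsilon N\le1$.

If $|x(t)-x(t')|\le1$, then $F_{x(t)}-F_{x(t')}=\epsilon k$ for an integer $k$ with $|t-t'-k|\le1/4$. If $k\ne0$, then (5.1) gives
$$|x(t)-x(t')|^p\ge|\zeta(t)-\zeta(t')|^p\ge\epsilon|k|/C .$$
Lemma 5.2 therefore yields $f$ with $\nabla f=\epsilon\nabla\vartheta$ on a connected neighborhood $\Omega$ of $E$. Let $b$ be $\nabla\vartheta$ multiplied by a fixed cutoff, which has compact support away from the axis and equals 1 near all the coils. Along $E$, the function $f$ rises by $\epsilon(N-1)\ge\epsilon^{\kappa_1}/2$.

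*Small turns ($l=2$).* Apply Lemma 5.1 with $d=n$, and let $\epsilon=w^{p-2}$. Let $E_i$ be the closed segment obtained by shortening the $i$th edge of $\zeta$ by $w/2$ at its far end. Put $E=\bigcup_iE_i$, and let $F_x$ be the constant $iw^p\le1$ for $x\in E_i$.

Consecutive sets $E_i$ are at distance at least $w/2$. Together with (5.1), this gives $\operatorname{dist}(E_i,E_{i'})^p\ge w^p|i-i'|/C$. Let $f$ be given by Lemma 5.2. Since $f$ is locally constant near $E$, Taylor's theorem shows that
$$|\nabla f|\le Cw^{p-1},\qquad|\nabla^2f|\le Cw^{p-2}$$
within distance $3w$ of $E$.

Let $\Omega$ be the open $w$-neighborhood of $E$. It is connected, since it contains the whole curve $\zeta$. Choose a smooth cutoff $\chi$ that equals 1 on $\Omega$, vanishes beyond distance $3w$ from $E$, and satisfies $|\nabla\chi|\le C/w$. Then $b=\chi\nabla f/\epsilon$ has bounded $C^1$ norm. On $\Omega$, the function $f$ varies by at least $(N-2)w^p\ge\epsilon^{\kappa_2}/2$. □

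### 5.3. Cycles of the algorithm.

Let $\mathcal C$ be a smooth oriented simple closed curve. Near $\mathcal C$, let $V=\frac12\operatorname{dist}(\cdot,\mathcal C)^2$, and let $\xi_{\mathcal C}$ be the unit tangent at the nearest point of $\mathcal C$, minus $\nabla V$. Extend $\xi_{\mathcal C}$ smoothly, with support as close to $\mathcal C$ as desired. This field does not vanish on $\mathcal C$, and
$$\nabla V\cdot\xi_{\mathcal C}=-2V\quad\text{near }\mathcal C.\tag{5.2}$$

*Proof of Theorem 2.3.* Use Lemma 5.3 with $l=1$ if $p\ge2n-2$, and with $l=2$ otherwise. Choose centers $z_i$ and factors $\rho_i\in(0,1)$ such that the maps $x\mapsto z_i+\rho_ix$ send the fixed ball of that lemma to disjoint closed balls inside the unit ball. Let $\delta_i=\delta_02^{-i}\rho_i^{p+1}$, $i\ge1$.

For values $\epsilon_i\to0$ to be chosen, take $f_i,b_i,\Omega_i$ from the lemma, and set
$$f(\theta)=\sum_i\delta_if_i\Big(\frac{\theta-z_i}{\rho_i}\Big),\qquad
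\tilde b(\theta)=\sum_i\frac{\delta_i}{\rho_i}\,b_i\Big(\frac{\theta-z_i}{\rho_i}\Big).$$
The first series converges in $C^p$. The second converges in $C^1$, and in $C^p$ if $l=1$. A small $\delta_0$ ensures $|f|,|\tilde b|\le1/8$, whatever the $\epsilon_i$.

On the connected open set $z_i+\rho_i\Omega_i$ we have $\nabla f=\epsilon_i\tilde b$. Since $n\ge2$, this set contains a smooth simple closed curve $\mathcal C_i$ through the images of the two points given by Lemma 5.3. Let $b=\tilde b+\sum_i\delta_i'\xi_{\mathcal C_i}$, with each $\xi_{\mathcal C_i}$ supported in the corresponding set. Take the $\delta_i'>0$ so small that this series converges in $C^p$ and $|b|\le1/4$.

Apply Lemma 3.2 to $f$ and $b$. For $\lambda_i=1-\epsilon_i$, we have $v=K\epsilon_i\delta_i'\xi_{\mathcal C_i}$ near $\mathcal C_i$. By (5.2) and Lemma A.2, the algorithm can cycle on $\mathcal C_i$. Along this curve, $\bar\alpha$ varies by at least $K\delta_i\epsilon_i^\kappa/C$. The $\delta_i$ were fixed first, so we can choose each $\epsilon_i$ small enough for this to exceed $g(\epsilon_i)$. □

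*Proof of Theorem 2.4.* Whitney's construction [11] provides a function $W\in C^{p+1}(\mathbb R^{p+2})$ and a compact arc $E$ such that $W$ is not constant on $E$, although all its derivatives of orders $1,\dots,p+1$ vanish there. After composing $W$ with a smooth step function, we may assume that $W=0$ near a point $x_0\in E$ and $W=1$ near a point $x_1\in E$.

Let $h:\mathbb R\to[0,1]$ be smooth and non-increasing, with $h=1$ on $(-\infty,0]$ and $h=0$ on $[1,\infty)$. Define $G(x,y)=W(x)h(y)$ on $\mathbb R^{p+2}\times\mathbb R$.

We first show that an arbitrarily small perturbation of $-\nabla G$ has a large cycle. Let $E_\delta$ be the open $\delta$-neighborhood of $E$. Let $\chi_\delta$ be a cutoff that equals 1 on $E_\delta$, vanishes outside $E_{3\delta}$, and has derivatives of order $l$ bounded by $C\delta^{-l}$. On $E_{3\delta}$, the derivatives of $\nabla W$ of order $l\le p$ are $o(\delta^{p-l})$. Hence $\chi_\delta\nabla W\to0$ in $C^p$ as $\delta\to0$.

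Choose a smooth simple closed curve $\mathcal C$ in $E_\delta\times(-1,2)$ that meets the slab $-\frac14\le y\le\frac54$ in exactly two straight segments. One has $x=x_1$ and is traversed with $y$ increasing. The other has $x=x_0$ and is traversed with $y$ decreasing. Put
$$u=\big(h(y)\chi_\delta(x)\nabla W(x),\,0\big)+\delta'\xi_{\mathcal C},\qquad\delta'>0 .$$
The $C^p$ norm of $u$ can be made arbitrarily small. Near $\mathcal C$,
$$u-\nabla G=\delta'\xi_{\mathcal C}+\Big(0,\,-W(x)\frac{dh}{dy}\Big).$$
The last term is nonzero only near the first segment, where it is a positive multiple of the tangent and is orthogonal to $\nabla V$. Thus $u-\nabla G$ does not vanish on $\mathcal C$, and $\nabla V\cdot(u-\nabla G)=-2\delta'V$ near $\mathcal C$. Along $\mathcal C$, the function $G$ takes the values 0 and 1, and $|\nabla G|\ge1$ at some point.

We next use one more coordinate $z$ to handle all values of $\lambda$ in a single problem. Cut off $G$ and the fields $u$ outside a fixed ball, without changing them near the curves. Let $\tilde G$ be the sum of two translates of $G$, supported in disjoint translates of that ball. For $i\ge0$, let $u_i$ be a field as above, with curve $\mathcal C_i$, placed in the first translate for even $i$ and in the second for odd $i$.

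Let $\chi_i(z)$ be smooth, equal to 1 near $[2^{-i-1},2^{-i}]$, and supported in $(0.4\cdot2^{-i},\,1.5\cdot2^{-i})$. The supports are disjoint for distinct indices of the same parity. Define
$$f=\tilde G(x,y)+\tfrac12z^2,\qquad b=\Big(\sum_i\frac{\chi_i(z)}{z}\,u_i(x,y),\ 1\Big),$$
with $z^2/2$ smoothly cut off for $|z|\ge2$. Choose the $u_i$ so small that the series converges in $C^p$. Multiply $f$ and $b$ by the same small positive constant, and apply Lemma 3.2 with $\phi_\theta=\psi_\theta$.

Given $\lambda$, choose $i$ with $\epsilon=1-\lambda\in[2^{-i-1},2^{-i}]$. Near $\mathcal C_i\times\{\epsilon\}$, the field $v$ is a positive constant times
$$\big((\epsilon/z)u_i-\nabla\tilde G,\ \epsilon-z\big).$$
Along the latter field, the derivative of $V+L(z-\epsilon)^2$ is at most
$$-2\delta'V+C\sqrt V\,|z-\epsilon|-2L(z-\epsilon)^2,$$
where the constants may now depend on $\lambda$. For large $L$, this is negative off the curve. By Lemma A.2, the algorithm can cycle on $\mathcal C_i\times\{\epsilon\}$. Since $\bar\alpha$ is a fixed positive multiple of $f$, the required bounds hold with a constant $a$ independent of $\lambda$. □

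## Appendix A. Two results on stochastic approximation.

We recall from [7, Theorems 5.7 and A.7] that the critic satisfies
$$\lim_k|r_k-\bar r(\theta_k)|=0\qquad\text{w.p.1.}\tag{A.1}$$
The actor update enters that result only through [7, Assumption A.4]. Thus (A.1) holds whenever $\theta_{k+1}=\theta_k+\beta_kH_{k+1}$ with $H_{k+1}$ bounded and non-anticipative. In this appendix, $\lambda$ is fixed and $\bar r$ is assumed to be bounded and Lipschitz.

**Lemma A.1.** *Suppose that $\beta_kq(\theta_k)$ is added to the actor update, where $q$ is bounded and Lipschitz, possibly zero. Let $\Phi_t$ be the flow of $\dot\theta=\Gamma(\bar r(\theta))v(\theta)+q(\theta)$. The following hold w.p.1.*

(a) *For every $T$, we have $|\theta_l-\Phi_t(\theta_k)|\to0$ as $k\to\infty$, uniformly over $l\ge k$ with $t=\beta_k+\dots+\beta_{l-1}\le T$.*

(b) *If $\theta_k$ is bounded, its limit set is invariant under $\Phi_t$ for all $t\in\mathbb R$.*

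*Proof.* We use the Poisson equation method of [3]. Let $G_\theta=-\Gamma(\bar r(\theta))\psi_\theta\phi_\theta'\bar r(\theta)$, whose steady-state mean is $\bar G(\theta)=\Gamma(\bar r(\theta))v(\theta)$. By (A.1),
$$\theta_{k+1}=\theta_k+\beta_k\big(G_{\theta_k}(Y_{k+1})+q(\theta_k)+o(1)\big).$$
As in the proof of Lemma 3.1, the equation $\hat G_\theta-P_\theta\hat G_\theta=G_\theta-\bar G(\theta)$ has a solution that is bounded and Lipschitz in $\theta$. Put $T_k=(P_{\theta_k}\hat G_{\theta_k})(Y_k)$. Since $|\theta_{k+1}-\theta_k|\le C\beta_k$,
$$G_{\theta_k}(Y_{k+1})-\bar G(\theta_k)=\big(\hat G_{\theta_k}(Y_{k+1})-T_k\big)+(T_k-T_{k+1})+O(\beta_k).$$
The first term is a bounded martingale difference. The sequence $\beta_k$ is non-increasing and square summable, so each of the three terms, weighted by $\beta_k$, gives a series that converges w.p.1.

For a recursion with a bounded Lipschitz vector field, a convergent noise series and a vanishing remainder imply (a), and (a) implies (b); see [2, Proposition 4.1 and Theorem 5.7]. □

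The last lemma is a version, suited to our setting, of the principle that stochastic approximations can be captured by an attractor [2, Section 7].

**Lemma A.2.** *Let $\mathcal C$ be a smooth simple closed curve on which $v$ does not vanish. Suppose that, on a neighborhood of $\mathcal C$, there is a smooth function $V\ge0$ that vanishes exactly on $\mathcal C$ and satisfies $\nabla V\cdot v<0$ off $\mathcal C$. Then the algorithm can cycle on $\mathcal C$.*

*Proof.* Restrict $V$ to a compact neighborhood of $\mathcal C$, and take $h>0$ so small that $S=\{V\le2h\}$ lies in its interior. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ below $h/2$ and $\chi=1$ above $h$. Consider the algorithm modified as in Lemma A.1, with $q=-L\chi(V)\nabla V$ near $S$.

The unmodified actor increments are at most $C\beta_k$, and $|\nabla V|$ is bounded below on $\{h\le V\le2h\}$. Choose $L$ large, and then discard sufficiently many initial step-sizes. Every step from $\{h\le V\le2h\}$ then decreases $V$, and no step from $\{V\le h\}$ leaves $S$. Started on $\mathcal C$, the modified iterates therefore remain in $S$.

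By Lemma A.1(b), their limit set is w.p.1 a nonempty compact invariant subset of $S$. The maximum of $V$ on this set must be zero, since $V$ strictly increases along the backward flow off $\mathcal C$. So the limit set is contained in $\mathcal C$. As the vector field has no zeros there, the limit set is all of $\mathcal C$.

Given $\delta>0$, there is consequently a deterministic time after which $q(\theta_k)$ is always zero, with probability at least $1-\delta$. The vector $(\theta_k,r_k,\alpha_k,Z_k,Y_k)$ is a time-varying Markov chain. Hence, for some value of this vector at that time, the conditional probability that $q(\theta_k)$ stays zero and that the limit set is $\mathcal C$ is at least $1-\delta$. Take this value as the initial condition, and shift the step-sizes accordingly. On the event just described, the modified and the original algorithms coincide. □
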